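# How many boxes does a chance-constrained barrier function need? Optimal horizon exponents for sampled-data systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathiesen, Romao, Calvert, Laurenti and Abate certify safety from noise samples by solving a chance-constrained program over piece-wise affine barrier functions. We determine how many regions this program needs when a fixed time interval is sampled in $K$ steps. We consider systems in dimension $n\ge2$ with bounded additive disturbance that admit a continuously differentiable worst-case barrier with some slack. A number of simplices independent of $K$ always suffices, but this fails for axis-parallel regions. On grids, pieces of degree $q<n$ need $\Theta(K^{n/(q+1)})$ regions in the worst case. With affine pieces on arbitrary boxes, the worst case is $\Theta(K)$ for $n=2,3$. For every $n\ge4$ it lies between $\Omega(K^2/\log^2K)$ and $O(K^2)$, so the exponent stops growing with the dimension. Constants depend on the system and its dimension. The lower bounds concern the chance constraint, not the usual condition in expectation.

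## 1 Introduction

Autonomous vehicles and robots operate under disturbances whose distribution is rarely known, yet their safety must be certified before deployment. Stochastic barrier functions bound the probability of leaving a safe set through an inequality on their expected one-step increase [6]. Mathiesen et al. [1], extending [2], replace this expectation by a chance constraint and apply the scenario approach [5] to piece-wise affine candidates. The number of regions then governs both the size of their linear program and the amount of data. This raises the question studied here: how many regions are needed, and does their shape matter?

Existing analyses largely take the template as given. The sample bounds of [1], [2], and the later ones of Wu et al. [4], are expressed through its number of parameters or a related measure of complexity. Mazouz et al. [3] prove convergence of piece-wise constant barriers under refinement, and ask what richer pieces would gain. The theory in [1] allows general polyhedra, while its bisection algorithm is presented for hyperrectangles and its experiments use grids. Its conclusion suggests that quadratic pieces might reduce the number of regions.

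Our starting point is that, where the noise can push the state in every direction, the chance constraint limits the jumps of the barrier to $O(1/K)$. A continuous function that is affine on the cells of a grid is a sum of functions of one variable. Any interaction between coordinates must therefore be assembled from many small jumps. Our contributions are:

- We find the exact order of growth for grids and every polynomial degree. For example, quadratic pieces remove the dependence on $K$ in the plane, and lower the exponent from $n/2$ to $n/3$ for $n\ge3$.
- We construct affine barriers on $O(K^2)$ adaptively chosen boxes in every dimension.
- We prove that, in the worst case for $n\ge4$, no partition into boxes does better by more than a factor $\log^2K$.

The table gives the worst-case number of regions over the sampled-data systems of Definition 2.

| Regions | Pieces | Number of regions |
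|---|---|---|
| polyhedra | affine | $O(1)$ |
| grid | degree $q\ge n$ | $O(1)$ |
| grid | degree $q<n$ | $\Theta(K^{n/(q+1)})$ |
| arbitrary boxes, $n=2,3$ | affine | $\Theta(K)$ |
| arbitrary boxes, $n\ge4$ | affine | $\Omega(K^2/\log^2K)$ and $O(K^2)$ |

The upper bounds in the first three rows are routine interpolation. The first parallels the construction of Lyapunov functions on triangulations [7]. The rigidity of splines of low total degree on rectangular grids is classical [8], and its numerical effect resembles locking in finite elements [9]. Our grid example uses the parity obstruction of Minsky and Papert [10].

The last row is the main result. Its upper bound uses a rapid oscillation in the spirit of convex integration [11], and its lower bound uses the boundary form of a null Lagrangian [12]. We know of no earlier lower bound on the number of regions for the program of [1].

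Section 2 states the problem and Section 3 collects preliminaries. Section 4 treats simplices and grids. Sections 5 and 6 prove the two bounds for arbitrary boxes. Section 7 draws the consequences for sample size.

## 2 Problem formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $[0,v]$ for the segment from $0$ to $v$. A *box* is a product of closed intervals, possibly unbounded. A *partition* is a finite cover of $\mathbb R^n$ by full-dimensional convex polyhedra with disjoint interiors, and $\ell$ is its number of regions. A *grid* is a product of $n$ partitions of $\mathbb R$.

A function has *pieces of degree $q$* if each region carries a polynomial of total degree at most $q$, and at each point the function agrees with the polynomial of some region containing that point. Continuity is not required.

For a bounded $k$-dimensional box $F$, the *mixed difference* $\Delta_FH$ is the alternating sum of $H$ over the $2^k$ corners of $F$. It is additive over tilings of $F$ by boxes, and it vanishes on polynomials of degree less than $k$.

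### 2.2 Problem formulation

Consider $x(k+1)=f(x(k))+\eta(k)$ with i.i.d. noise, a horizon $K$, and non-empty compact initial and safe sets $X_0\subseteq X_s$. The following are the constraints of program (CCBP) in [1].

**Definition 1.** A function $B$ is a *$\delta$-certificate* if there exist $\gamma,c\ge0$, $M\ge1$, $\epsilon\in(0,1)$, $\xi\ge M\epsilon/(1-\epsilon)$, and a Borel set $E$ with $\mathbb P\{\eta\in E\}\ge1-\epsilon$, such that

$$\gamma+cK\le\delta,\qquad 0\le B\le M,\qquad B\le\gamma\text{ on }X_0,\qquad B\ge1\text{ outside }X_s,$$

$$B(f(x)+\eta)+\xi\le B(x)+c\qquad\text{for all }x\in X_s,\ \eta\in E.\tag{1}$$

We call noise values in $E$ *good*. By [1, Theorem 1], a $\delta$-certificate is a stochastic barrier function, so it proves safety for $K$ steps with probability at least $1-\delta$.

We study sampled-data systems

$$x(k+1)=x(k)+\frac{g(x(k))+w(k)}{K},\tag{2}$$

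where $g$ is bounded and Lipschitz, and $w$ has a density with compact support $W$. The data $g$, $X_0$, $X_s$ and the law of $w$ do not depend on $K$.

**Definition 2.** System (2) is *$\delta$-regular* if there exist $\lambda\ge0$ and a non-negative $V\in C^1(\mathbb R^n)$ such that $V\ge1$ outside $X_s$ and

$$\nabla V(x)^\top(g(x)+w)\le\lambda\ \text{ on }X_s\times W,\qquad \max_{X_0}V+\lambda<\delta .$$

**Problem 1.** Fix $n\ge2$ and $\delta\in(0,1/2]$. As $K\to\infty$, how many regions of a given shape does a $\delta$-certificate need, in the worst case over $\delta$-regular systems?

Constants in asymptotic notation may depend on the system, $\delta$ and $q$, but never on $K$.

*Approach.* For the upper bounds, we replace $V$ by a function adapted to the shape of the regions, and approximate that function to accuracy $O(1/K)$. For the lower bounds, we find a quantity that is additive over boxes, large for every certificate, and small per region.

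## 3 Preliminaries

### 3.1 Scenario optimisation

Fix a partition, an assignment of boundary points to regions, a degree, and $M,\epsilon,\xi$. The *scenario program* minimises $\gamma+cK$ with (1) imposed at $N$ independent samples of $\eta$. It is convex in its $d=2+\ell\binom{n+q}{q}$ variables.

**Proposition 1** ([5])**.** Suppose that a convex scenario program in $d$ variables has a feasible set with non-empty interior and a unique solution, after a tie-break if necessary. The probability that its solution violates the constraint on a set of measure greater than $\epsilon$ is at most

$$\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{3}$$

By Chernoff's bound, (3) is at most $\beta$ when $N\epsilon\ge2(d+\ln(1/\beta))$. By Markov's inequality, it exceeds $1/2$ when $N\epsilon<d/2$.

**Lemma 1.** Every $\delta$-certificate with $\delta<1$ satisfies $\epsilon<c\le\delta/K$.

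*Proof.* Suppose $\xi>c$, and apply one good noise value repeatedly from a point of $X_0$. By (1), $B$ stays below $1$, so the state stays in $X_s$. Hence $B$ decreases without bound, contradicting $B\ge0$. Thus $\epsilon<\xi\le c$. ∎

### 3.2 From approximations to certificates

Fix a $\delta$-regular system and a cube $\Omega$ containing $X_s$ in its interior. Let $S=\sup|g|+\max_W|w|$, and choose $\tau>0$ with

$$\max_{X_0}V+\lambda+(S+8)\tau\le\delta .$$

Call a Lipschitz function $F$ on $\Omega$ *admissible* if

$$|F-V|\le\tau,\qquad \operatorname{dist}\big(\nabla F(x),[0,\nabla V(x)]\big)\le\tau\quad\text{for almost every }x.$$

The gradient of $F$ may thus vanish in places. This freedom is the key to Section 5.

**Lemma 2.** Let $F$ be admissible and let $K$ be large. If $|P-F|\le\tau/K$ on $\Omega$, then the function $B$ equal to $P+2\tau$ on $\Omega$ and to $1$ elsewhere is a $\delta$-certificate. One can take $E=W/K$ and $\epsilon=\Theta(1/K)$.

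*Proof.* On $\Omega$ we have $V\le B\le V+4\tau$. Take $\gamma=\max_{X_0}V+4\tau$ and $M=\max_\Omega V+4\tau$.

Let $x\in X_s$, $w\in W$ and $v=g(x)+w$. For large $K$, uniform continuity of $\nabla V$ gives $\nabla F(y)^\top v\le\lambda+(S+1)\tau$ for almost every $y$ within $2S/K$ of $x$. Integrate along almost every nearby translate of the segment from $x$ to $x+v/K$, and pass to the limit. Adding the two approximation errors gives

$$B(x+v/K)-B(x)\le\big(\lambda+(S+3)\tau\big)/K .$$

Now set $\xi=\tau/K$, $\epsilon=\xi/(M+\xi)$ and $c=(\lambda+(S+4)\tau)/K$. ∎

We use two interpolants of $V$ on a mesh of small cubes. The *multi-affine interpolant* is affine in each variable separately on each cube. The *Kuhn interpolant* is affine on each simplex obtained by fixing the order of the local coordinates of a cube. The partial derivatives of both are convex combinations of difference quotients of $V$ along edges of the cube. Both are therefore admissible on a sufficiently fine mesh, independent of $K$.

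## 4 Simplices and grids

**Theorem 1.** For large $K$, every $\delta$-regular system has $\delta$-certificates with:

(a) affine pieces on $O(1)$ polyhedra;

(b) pieces of degree $q\ge n$ on a grid of $O(1)$ cells;

(c) pieces of degree $q<n$ on a grid of $O(K^{n/(q+1)})$ cells.

*Proof.* Apply Lemma 2 with $P=F$ equal to the Kuhn interpolant for (a), and to the multi-affine interpolant for (b). For (c), subdivide the cubes of (b) into cubes of side $h$, and replace $F$ on each by its Taylor polynomial of degree $q$. The error is $O(h^{q+1})$, so $h$ of order $K^{-1/(q+1)}$ suffices. ∎

Part (c) is sharp even for a random walk with arbitrarily weak noise. Call $v\in\{-1,1\}^n$ *even* or *odd* according to its number of negative entries, and let

$$X_0=\operatorname{conv}\{v:v\text{ even}\},\qquad X_s=\{x\in[-2,2]^n: v^\top x\le n\text{ for all odd }v\}.\tag{4}$$

For $n=2$, this describes two agents on a line that start together and must stay close.

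Since $v^\top x\le n-2$ on $X_0$ for odd $v$, the convex set $X_0$ lies in the interior of $X_s$. A suitable function of $\operatorname{dist}(x,X_0)$ can therefore serve as $V$. It shows that System (2), with $g=0$ and $w$ uniform on a small enough centred cube, is $\delta$-regular.

**Theorem 2.** Let $n\ge2$ and $f(x)=x$, let $\eta$ be uniform on $[-\sigma,\sigma]^n$ with $0<\sigma\le1/2$, and take the sets (4). Suppose $\delta<1$, $K/\delta\ge4^n$ and $q<n$. Every $\delta$-certificate with pieces of degree $q$ on $\ell$ boxes satisfies

$$\ell\ge\frac K{4\delta}-\frac12 .$$

If the boxes form a grid, then $\ell\ge\big(\frac K{4\delta}-\frac12\big)^{n/(q+1)}$.

*Proof.* By Lemma 1, $\epsilon<4^{-n}$. For each odd $v$ there is therefore a good $\eta_v$ with $v^\top\eta_v>n\sigma/2$. Choose $r<1-\sigma$ so close to $1-\sigma$ that $v^\top(rv+2\eta_v)>n$ for all odd $v$. Also require that no region has a facet at coordinate $\pm r$.

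At most two good steps lead from $rv$ out of $X_s$, so $B(rv)\ge1-2c$ for odd $v$. For even $v$ we have $rv\in X_0$, so $B(rv)\le\gamma$.

Let $x,x'\in[-r,r]^n$ be sufficiently close. As $\epsilon<1/2$, the sets $E$ and $x'-x-E$ meet inside $[-\sigma,\sigma]^n$. So two good steps lead from $x$ to $x'$ within $[-1,1]^n\subseteq X_s$. By symmetry,

$$|B(x)-B(x')|\le2c.\tag{5}$$

Let $F$ be a $(q+1)$-dimensional face of $[-r,r]^n$. The partition tiles it by some number $\ell_F$ of boxes. By (5), the value of $B$ at each corner of a tile is within $2c$ of the polynomial of that tile. This polynomial has mixed difference zero. Additivity gives

$$2^{q}(1-2c-\gamma)\le|\Delta_FB|\le\ell_F\,2^{q+1}\,2c .$$

Since $cK\le\delta-\gamma\le\delta(1-\gamma)$, we obtain $\ell_F\ge K/(4\delta)-1/2$.

For a grid with $m_i$ intervals on axis $i$, this bounds from below every product of $q+1$ of the numbers $m_1,\dots,m_n$. Multiplying the $n$ cyclically consecutive products gives the last claim. ∎

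## 5 Barrier functions on arbitrary boxes

A minimum of finitely many cones $\text{const}+b\|x-z\|_\infty$ has sublevel sets that are unions of boundedly many cubes. It can therefore be rounded to accuracy $1/K$ on $O(K)$ boxes.

We use shallow cones of this kind to correct affine functions. The difficulty is at points where many different slopes meet. The next lemma modifies $V$ so that at most two slopes meet at any point.

**Lemma 3.** Let $\Omega'$ be a cube. There is a constant $C$ such that, for every small $\alpha>0$, there exist $V_1\in C^1(\mathbb R^n)$ and $p:\Omega'\to\alpha\mathbb Z^n$ with the following properties on $\Omega'$.

(i) $|V_1-V|\le\alpha$, $\ \operatorname{dist}(\nabla V_1,[0,\nabla V])\le C\alpha$, and $|\nabla V_1-p|\le C\alpha$.

(ii) Near each point, $p$ is either constant or takes two values that differ by $\alpha e_i$ for some $i$.

*Proof.* Choose $r>0$ such that $\nabla V$ varies by at most $\alpha$ between points of $\Omega'$ at $\ell_\infty$-distance at most $2r$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth and 1-periodic, vanish on $\mathbb Z$, and have mean at least $1-\alpha$. Define

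$$m(t,x)=\frac1{\bar m(x)}\,\vartheta(t)\prod_{i=1}^n\vartheta(x_i/r-t),$$

where $\bar m(x)$ is chosen so that $m(\cdot,x)$ has mean one. Then $\bar m\ge1-(n+1)\alpha$. For $h>0$ put

$$V_1(x)=\int_0^{V(x)}m(t/h,x)\,dt,\qquad u(x)=m(V(x)/h,x).$$

Both $m-1$ and $\nabla_xm$ are 1-periodic in $t$ with mean zero. Hence, for small $h$,

$$|V_1-V|\le\alpha,\qquad|\nabla V_1-u\nabla V|\le\alpha,\qquad0\le u\le1+C\alpha .$$

Label each $x\in\Omega'$ by the vector $k(x)$ of integer parts of the $n+1$ numbers $V(x)/h$ and $x_i/r-V(x)/h$. There are finitely many labels, and $k$ is locally constant on $\{u>0\}$. Two points with the same label are within $2r$ of each other in each coordinate.

For each label $k$ we can thus choose a vector $\nu_k$ within $2\alpha$ of $\nabla V$ at all points with that label. We choose its coordinates linearly independent over $\mathbb Q$. Let $p(x)$ be a nearest point of $\alpha\mathbb Z^n$ to $u(x)\nu_{k(x)}$. Then (i) holds.

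Near a point where $u=0$ we have $p=0$. At a point where $u>0$, at most one coordinate of $u\nu_k/\alpha$ lies in $\mathbb Z+\frac12$, by rational independence. Only that coordinate of $p$ can change nearby. This proves (ii). ∎

**Theorem 3.** For large $K$, every $\delta$-regular system has a $\delta$-certificate with affine pieces on $O(K^2)$ boxes. If $n\in\{2,3\}$, then $O(K)$ boxes suffice.

*Proof.* *An admissible function.* Apply Lemma 3 on a cube $\Omega'$ containing $\Omega$ in its interior. Let $b$ be a sufficiently large constant multiple of $\alpha$. By compactness, there is a small $a>0$ such that, in a neighbourhood of $\Omega$:

- $\|\nabla V_1(x)-p(z)\|_1\le b/2$ whenever $\|x-z\|_\infty\le4a$;
- the conclusion of Lemma 3(ii) holds on every cube of side $6a$.

For $z\in a\mathbb Z^n$ define

$$\phi_z(x)=V_1(z)+p(z)^\top(x-z)+b\|x-z\|_\infty,\qquad F(x)=\min_{\|x-z\|_\infty\le4a}\phi_z(x).$$

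For every $z$ in this minimum,

$$\tfrac b2\|x-z\|_\infty\le\phi_z(x)-V_1(x)\le\tfrac{3b}2\|x-z\|_\infty .$$

Some lattice point is within $a/2$ of $x$, so every minimiser is within $3a/2$. Consequently, on the cube of half-side $a$ around a lattice point $z_0$, the function $F$ is the minimum of the $7^n$ functions $\phi_z$ with $\|z-z_0\|_\infty\le3a$.

It follows that $F$ is Lipschitz, that $|F-V_1|\le ab$, and that $\|\nabla F-\nabla V_1\|_1\le3b/2$ almost everywhere. For small $\alpha$, it is admissible. Nothing so far depends on $K$.

*Counting boxes.* Tile $\Omega$ by the cubes of half-side $a/2$ around lattice points. On each, group the functions $\phi_z$ by the value of $p(z)$. This gives

$$F(x)=p_0^\top x+\min\{U(x),\,U'(x)+\alpha x_i\},$$

where $U$ and $U'$ are minima of cones. The second term is absent if $p$ takes only one value.

Round $U$ and $U'$ up to multiples of $\tau/K$, and call the resulting function $P$. Then $|P-F|\le\tau/K$. There are $O(K^2)$ pairs of rounded values.

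The set on which a given pair occurs is a Boolean combination of at most $2\cdot7^n$ cubes. Up to boundaries, it is therefore a union of $O(1)$ boxes with disjoint interiors. On each of them,

$$P=p_0^\top x+\min\{\text{const},\ \text{const}+\alpha x_i\},$$

which is affine on both sides of one axis-parallel cut. By continuity of $F$, each piece remains within $\tau/K$ of $F$ on its closed box. Lemma 2 applies.

*The case $n\in\{2,3\}$.* Let $F$ be the Kuhn interpolant, and use local coordinates in $[0,1]^n$ on each mesh cube. For integers $0\le k<m$, consider the set where the second smallest coordinate lies between $k/m$ and $(k+1)/m$. Comparing each coordinate with these two thresholds splits the set into at most $3^n$ boxes.

On each box, at most one coordinate is below the lower threshold and at most one is above the upper one. Freezing the others at $k/m$ fixes the order of the coordinates. This makes $F$ affine and changes it by $O(1/m)$. Take $m$ of order $K$. ∎

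## 6 A matching lower bound in dimension four and above

For $n=2,3$, Theorem 2 matches Theorem 3. To gain a second factor of $K$, we replace the mixed difference by a quantity that is quadratic in the jumps.

Write a bounded box in $\mathbb R^4$ as $Q=Q'\times Q''$, with $Q'$ in the $(x_1,x_3)$-plane and $Q''$ in the $(x_2,x_4)$-plane. Let $s$ and $t$ be anticlockwise arc length on $\partial Q'$ and $\partial Q''$. For a continuous piece-wise multi-affine $H$, define

$$\Gamma(Q)=\oint\!\!\oint H\,H_{st}\,ds\,dt=-\oint\!\!\oint H_s\,H_t\,ds\,dt.\tag{6}$$

The torus $\partial Q'\times\partial Q''$ consists of sixteen rectangles, which we call the *faces* of $Q$.

**Lemma 4.** Let $\mathcal R\subset\mathbb R^4$ be a box with integer corners and sides at most $m$, where $m\ge2$. Let $H$ be the multi-affine interpolant of a function on its lattice points. Suppose that:

- values at adjacent lattice points differ by at most $J$;
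- the lattice points can be divided into at most $\ell$ disjoint lattice boxes, on each of which the function is affine.

Then $|\Gamma(\mathcal R)|\le CJ^2\ell\log^2m$ for an absolute constant $C$.

The proof is in Appendix A.

**Theorem 4.** For every $n\ge4$ and $\delta\in(0,1/2]$ there is a $\delta$-regular system for which every $\frac12$-certificate with affine pieces on boxes has $\ell=\Omega(K^2/\log^2K)$.

*Proof.* Set $\mu=\delta/5$. We will choose $L\ge2$ large, then $R\ge32L\sqrt n$ large, and finally let $K\to\infty$.

*The system.* Let $\Sigma=\{t(e_1+e_2):|t|\le L\}$ and $\varrho(x)=\operatorname{dist}(x,\Sigma)$. Let $\theta:\mathbb R\to[0,R-\mu]$ be smooth, equal to $R-\mu$ on $[1/3,2/3]$, and zero outside $[1/4,1]$. Take

$$g=-\theta(\varrho)\nabla\varrho,\qquad X_0=\{\varrho\le1/4\},\qquad X_s=[-4L,4L]^n,$$

with $w$ uniform on the ball of radius $R$. The field $g$ is Lipschitz because $\Sigma$ is convex.

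Let $V=\psi(\varrho)$, where $\psi$ rises smoothly from $0$ to $1$ on $[1/3,2/3]$, with $0\le\psi'\le4$, and is constant elsewhere. Then $\nabla V^\top(g+w)\le4\mu<\delta$, so the system is $\delta$-regular.

Let $B$ be a $\frac12$-certificate. By Lemma 1, $\epsilon<c\le1/(2K)$. We call $w$ good when $w/K$ is.

*Step 1: $B\ge3/4$ wherever $\varrho\ge1$.* Given such an $x\in X_s$, choose a good $w$ with $w^\top\nabla\varrho(x)\ge R/2$ and apply it repeatedly. By convexity, $\varrho(x+kw/K)\ge1+kR/(2K)$, so the drift stays zero. Since $\varrho\le4L\sqrt n$ on $X_s$, the state leaves $X_s$ within $K/2$ steps. Each step raises $B$ by at most $1/(2K)$.

*Step 2: short moves.* We claim that, for $x\in[-3L,3L]^n$,

$$|v-g(x)|\le R-\mu/2\quad\Longrightarrow\quad B(x+2v/K)\le B(x)+1/K.\tag{7}$$

For $w_1$ within $\mu/4$ of $v-g(x)$, put

$$y=x+(g(x)+w_1)/K,\qquad w_2=2v-g(x)-w_1-g(y).$$

The values $w_1,w_2$ lead from $x$ to $x+2v/K$ through $y\in X_s$. For large $K$, both lie in $W$, and the map $w_1\mapsto w_2$ has a 2-Lipschitz inverse.

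The set of $w_1$ for which one of the two is not good thus has volume at most $(1+2^n)\epsilon\operatorname{vol}(W)$. For large $K$ this is less than the volume of a ball of radius $\mu/4$. Applying (1) twice proves (7).

Put $\Lambda=\sqrt{R\mu/2}\ge\mu$. Since $|g|\le R-\mu$, the hypothesis of (7) holds in two cases:

- $|v|\le\mu/2$;
- $|v|\le\Lambda$ and $v\perp g(x)$, because $\Lambda^2+(R-\mu)^2\le(R-\mu/2)^2$.

*Step 3: a lattice.* Choose a spacing $a\in[\Lambda/(2K),\Lambda/K]$ that divides $2L$. Consider the lattice of spacing $a$ in

$$\mathcal R=[-2L,2L]^2\times[0,2L]^2\times\{0\}^{n-4}.$$

Translate it by a generic vector of length less than $a$, so that no lattice point lies on the boundary of a region. Let $H$ interpolate $B$ on this lattice. Rescaling the lattice to unit spacing does not change $\Gamma$.

Step 2 gives three bounds on differences of $B$:

(A) Adjacent lattice points differ by at most $J=4a/\mu$, using $\lceil\Lambda/\mu\rceil$ moves of the first kind.

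(B) They differ by at most $1/K$ if $g$ vanishes at both.

(C) The points $x$ and $x+a(e_1+e_2)$ differ by at most $1/K$, unless one of them is within distance $1$ of an endpoint of $\Sigma$. Indeed, $g\perp e_1+e_2$ everywhere else.

*Step 4: $\Gamma(\mathcal R)$ is large.* On a lattice square, $\iint H_sH_t=\pm\frac14(D_+^2-D_-^2)$. Here $D_\pm$ are the differences along the two diagonals, and the sign is fixed on each face.

Fifteen faces of $\mathcal R$ have a coordinate fixed near $\pm2L$, so $g=0$ on them. Each has at most $64L^2K^2/\Lambda^2$ squares. By (B), together they contribute at most $CL^2/\Lambda^2$ in absolute value, where $C$ denotes an absolute constant.

The remaining face is the one near $x_3=x_4=0$. Let $D_+$ refer to the direction $e_1+e_2$. At most $C/a^2$ squares are exceptional in (C), and on those $|D_+|\le2J$. Therefore

$$\sum D_+^2\le C\mu^{-2}+CL^2/\Lambda^2 .$$

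At least $L/a$ lattice lines of this face in direction $e_1-e_2$ contain a point within $2a$ of $\Sigma$. At that point $B\le1/2$. After $\lceil1/a\rceil$ steps along the line we have $\varrho\ge1$, and so $B\ge3/4$. By the Cauchy–Schwarz inequality, each line contributes at least $a/32$ to $\sum D_-^2$. Altogether,

$$4|\Gamma(\mathcal R)|\ge L/32-C\mu^{-2}-CL^2/\Lambda^2 .$$

Choose $L$, and then $R$, so that the right-hand side is at least $4$. By (A), Lemma 4 applies with $J=O(1/K)$ and $m=O(K)$. It gives $1\le O(\ell K^{-2}\log^2K)$. ∎

## 7 Consequences for data-driven synthesis

**Corollary 1.** Consider a $\delta$-regular system with $\delta\le1/2$. Let $\beta\le1/2$, and assume the hypotheses of Proposition 1.

(a) Take the partitions of Theorems 1 and 3, the parameters of Lemma 2, and large $K$. The scenario program then has value at most $\delta$ almost surely, and $N=O(K(\ell+\log(1/\beta)))$ samples give confidence $1-\beta$.

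(b) On any partition, suppose that (3) is at most $\beta$ and that the program returns a value at most $\delta$ with probability greater than $\beta$. Then the partition carries a $\delta$-certificate, and $N\ge K\ell/(2\delta)$.

*Proof.* For (a), the barrier of Lemma 2 satisfies (1) on the whole support of the noise, and $\epsilon=\Theta(1/K)$. For (b), with positive probability the solution both has value at most $\delta$ and satisfies the chance constraint. Lemma 1 then gives $\epsilon<\delta/K$, while $N\epsilon\ge d/2\ge\ell/2$. ∎

For affine pieces, fixed $\beta$ and $n\ge4$, the worst-case sample size prescribed by (3) thus has order:

- $K^{1+n/2}$ on grids;
- $K^3$, up to logarithms, on arbitrary boxes;
- $K$ on simplices.

**Example.** The grid bound matters already at the horizon and safety level reported in [1]. Take the system of Theorem 2 with $n=3$, $K=10$, $\delta=0.005$ and $\sigma=10^{-4}$. Affine pieces on any grid need more than $11{,}000$ cells, and (3) then demands more than $4\cdot10^7$ samples.

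In contrast, let $B$ be the maximum of the ten functions $(v^\top x-1)/2$, for odd $v$, and $\pm x_i-1$, clipped to $[0,1]$. It has at most $21$ polyhedral regions, vanishes on $X_0$, and changes by at most $1.5\sigma$ per step. It is therefore a $0.005$-certificate with $M=1$ and $\epsilon=3\cdot10^{-4}$. Fewer than $10^6$ samples give confidence $1-10^{-9}$ on this partition.

## 8 Conclusion

For regular sampled-data systems, the growth of the partition in the chance-constrained barrier program is caused by axis-parallel regions. With affine pieces on boxes, the optimal horizon exponent is $\min\{2,\lfloor n/2\rfloor\}$, compared with $n/2$ on grids. Simplices or multi-affine pieces remove the growth entirely.

The results have limitations. The constants can be very large, especially in Theorem 3, and we do not remove the dependence on the dimension. The upper bounds concern the program with exact dynamics; we have not analysed the additional conservatism of the polyhedral over-approximations in [1]. A factor $\log^2K$ separates Theorems 3 and 4. The optimal exponent for arbitrary boxes and degrees $2\le q\le n-2$ remains open.

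## Appendix A: Proofs and auxiliary results

Throughout, $C$ denotes an absolute constant.

### A.1 A planar estimate

Faces of different boxes may overlap in a common plane, and $r$ of them can cross about $r^2$ times. The next lemma avoids paying for the crossings.

**Lemma 5.** Let $H(s,t)$ be continuous and bi-affine on each unit lattice square. For $1\le k\le r$, let $F_k=I_k\times T_k$ be rectangles, where $I_k$ is a dyadic subinterval of $[0,2^j]$ of length at least $1$, and $j\ge1$. Let $\chi_k=\pm1$, and let $A_k$ be affine with $|H-A_k|\le J$ on $F_k$. Suppose that, almost everywhere,

$$\sum_k\mathbf 1_{F_k}\le4,\qquad\sum_k\chi_k\mathbf 1_{F_k}=0.\tag{8}$$

Then $G=\sum_k\chi_kA_k\mathbf 1_{F_k}$ satisfies $\big|\iint G\,H_{st}\big|\le CJ^2rj$.

*Proof.* If $P$ and $Y$ are bi-affine on a rectangle $F$, integration by parts in both variables gives

$$\Big|\iint_FP\,H_{st}\Big|\le\|P\|_\infty\big(16\|H-Y\|_\infty+|\Delta_FY|\big),\tag{9}$$

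with norms taken over $F$. We decompose $G$ into terms to which (9) applies.

*Marks.* Call the corners of all the rectangles *marks*. Let $n_k$ count the marks on the two vertical edges of $F_k$, that is, the edges where $s$ is constant. By (8), a point lies in at most sixteen of the closed rectangles. Hence $\sum_kn_k\le64r$.

For each integer $s$, let $\tilde H(s,\cdot)$ interpolate $H(s,\cdot)$ affinely between consecutive marks on that vertical line, and extend it by zero. On a vertical edge of $F_k$,

$$|\tilde H-A_k|\le J,\qquad|\tilde H-H|\le2J.\tag{10}$$

*Decomposition.* For a dyadic interval $I$, let $P_I(s,t)$ be affine in $s\in I$, equal to $\tilde H$ at both ends of $I$, and zero for $s\notin I$. If $I$ has length at least $2$ and halves $I',I''$, put

$$Z_I=P_{I'}+P_{I''}-P_I,\qquad\varphi_I(t)=\sum_{k:\,I_k\supseteq I}\chi_k\mathbf 1_{T_k}(t).$$

On $F_k$, the sum $P_{I_k}+\sum_{I\subseteq I_k}Z_I$ telescopes to $\sum_{|I|=1}P_I$, which does not depend on $k$. By (8), therefore, almost everywhere

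$$G=\sum_k\chi_k(A_k-P_{I_k})\mathbf 1_{F_k}-\sum_I\varphi_IZ_I.\tag{11}$$

*The first sum.* Cut $F_k$ horizontally at its $n_k$ marks. On each part, $A_k-P_{I_k}$ is bi-affine, and it is bounded by $J$ in view of (10). Applying (9) with $Y=A_k$ bounds the total contribution by $CJ^2r$.

*The second sum.* Fix $I$. Call $F_k$ *wide* if $I_k\supseteq I$ and *narrow* if $I_k\subsetneq I$. Let $N_I$ be the sum of $n_k$ over narrow rectangles. By (8), for almost every $(s,t)$ with $s\in I$,

$$\varphi_I(t)=-\sum_{k\text{ narrow}}\chi_k\mathbf 1_{F_k}(s,t).\tag{12}$$

Cut the $t$-axis at the heights of all marks on vertical edges of narrow rectangles. This gives at most $N_I$ bounded intervals $T$. On each, $\varphi_I$ is a constant integer of modulus at most $4$, and it vanishes outside them.

Suppose $\varphi_I\ne0$ on $T$. By the definition of $\varphi_I$, the set $I\times T$ is covered by wide rectangles, each of which spans $I$. By (12), it is also covered by narrow rectangles, each of which spans $T$. This has two consequences.

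First, $H$ is within $J$ of an affine function along every horizontal and every vertical segment of $I\times T$. Interpolating in one variable and then the other, we find that $H$ is within $4J$ of its bi-affine interpolant at the corners of $I\times T$.

Second, no narrow rectangle straddles the midpoint of $I$. So the three vertical segments over $T$ at the ends and the midpoint of $I$ lie on edges of narrow rectangles. On these segments, $\tilde H$ is affine and within $2J$ of $H$. Comparing with the affine functions of the wide rectangles gives $|Z_I|\le6J$. Moreover, $Z_I$ is bi-affine on $I'\times T$ and on $I''\times T$.

Applying (9) on both halves yields

$$\Big|\iint_{I\times T}\varphi_IZ_IH_{st}\Big|\le CJ\big(J+|\varphi_I\,\Delta_{I\times T}\tilde H|\big).\tag{13}$$

By (12) and additivity of the mixed difference,

$$\varphi_I\,\Delta_{I\times T}\tilde H=-\sum_{k\text{ narrow},\ T\subseteq T_k}\chi_k\,\Delta_{I_k\times T}\tilde H .$$

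Write $I_k=[a_k,b_k]$. On $T_k$, the function $\tilde H(b_k,\cdot)-\tilde H(a_k,\cdot)$ is continuous and has at most $n_k$ affine pieces. By (10), it is within $2J$ of a constant. Its total variation is thus at most $4Jn_k$, and so

$$\sum_T|\varphi_I\,\Delta_{I\times T}\tilde H|\le4JN_I .$$

Summing (13) over $T$ gives at most $CJ^2N_I$. Each rectangle is narrow for at most $j$ intervals $I$, so $\sum_IN_I\le64rj$. ∎

### A.2 Proof of Lemma 4

*Tiling.* Assign each unit cell of $\mathcal R$ to the lattice box containing its lowest corner. This tiles $\mathcal R$ by at most $\ell$ boxes $Q$ with integer corners.

Let $A_Q$ be the affine function of the corresponding lattice box, with slope zero in any direction in which that box has a single layer. All its slopes have modulus at most $J$. Every lattice point of $Q$ is within four steps of that box, so $|H-A_Q|\le8J$ on $Q$.

*Additivity.* The orientation in (6) gives each face a sign. Interior edges of a subdivided rectangle cancel, so the signed faces of any box are the sum of the signed faces of its unit cells. Hence the signed faces of the tiles add up to those of $\mathcal R$.

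On the torus of $Q$, the function $A_Q$ is the sum of a function of $s$ and a function of $t$. Thus $\oint\!\!\oint A_QH_{st}=0$, and

$$\Gamma(\mathcal R)=\sum_Q\ \oint\!\!\oint_{\partial Q'\times\partial Q''}(H-A_Q)\,H_{st}\,ds\,dt.\tag{14}$$

We group the at most $16\ell$ faces in (14) by the plane that contains them.

*Planes containing no face of $\mathcal R$.* Here the signed faces cancel, so the terms $HH_{st}$ in (14) cancel too. The faces overlap at most four times, since each tile occupies one of the four quadrants transversal to the plane.

Take $j=\lceil\log_2m\rceil$, and split one side of each face into at most $2j$ dyadic intervals. Lemma 5, with $8J$ in place of $J$, bounds the total over all these planes by $CJ^2\ell j^2$.

*The sixteen faces of $\mathcal R$.* Each is tiled by faces of tiles, on which $|H-A_Q|\le8J$. It suffices to show that $\iint|H_{st}|\le24J\ell$ on each face of $\mathcal R$. This integral is the sum of the absolute mixed differences over unit squares.

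The lattice points of the face are divided into at most $\ell$ lattice rectangles, on each of which $H$ is affine. Call a lattice edge *split* if its ends lie in different rectangles. A square with no split edge contributes zero.

Take two adjacent columns, and suppose that $r$ rectangles have a side between them. The split horizontal edges between these columns form at most $r$ runs, each joining a fixed pair of rectangles. Along a run, the difference across the columns is affine and bounded by $J$. The squares inside the run therefore contribute at most $2J$, and the two squares at its ends at most $4J$.

Each rectangle has two vertical sides. So the squares with a split horizontal edge contribute at most $12J\ell$ in total. The same holds for vertical edges, which completes the proof. ∎
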